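# Universal consistency of twin support vector machines: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** A learning algorithm is universally consistent if its error probability approaches the Bayes risk under every distribution. Xu, Huang and Zhou stated this property for twin support vector machines (TWSVMs) under three alternative growth conditions, based on covering numbers, localized covering numbers and stability. A one-point example shows that their statement is false as printed, because the hypothesis on the losses ignores the rule that combines the two learned functions. We correct this hypothesis and prove all three cases by one elementary argument, in which the loss is truncated at a fixed level. The argument needs a weaker growth condition, uses no convexity, and always gives almost sure convergence. The corrected hypothesis is also necessary if a vanishing optimization error is allowed.

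**Keywords** Binary classification · Twin support vector machine · Universal consistency · Calibration · Truncation

## 1 Introduction

Consistency asks whether a learning algorithm becomes optimal when it is given more and more data. The question takes several forms. For empirical risk minimization, it concerns uniform convergence of empirical means [11]. Fisher consistency, or calibration, asks whether minimizing a surrogate loss yields the correct label [2, 10]. Universal consistency asks that the error probability of the trained classifier converge to the Bayes risk for every distribution.

For support vector machines (SVMs) with general losses and regularizers, universal consistency was proved by Steinwart [8]. His argument first shows that the surrogate risk converges to its infimum, and then passes to the error probability. The streamlined treatment of convex losses with a quadratic regularizer in [9] keeps this order.

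A TWSVM [6] learns one function for each class and compares their absolute values. Its variants include twin bounded SVM (TBSVM) [7] and improved least squares TWSVM [13]. Xu, Huang and Zhou [12] placed these methods in a common framework and adapted the argument of [8]. Their main result, Theorems 4–6 of [12], asserts universal consistency whenever both losses are admissible and one of three growth conditions holds.

That statement is false (Example 2), so it cannot be proved as printed. We prove it, under each of the three growth conditions, after either of two corrections:

- Keep the classifier $|f_2|-|f_1|$, and replace admissibility by calibration of the pair of losses for this classifier.
- Keep admissibility, and classify by $f_1+f_2$.

The route in [12] passes through three preparatory theorems and five lemmas. It uses population minimizers, a measurable selection, and three pairs of concentration inequalities, of the types due to Hoeffding, Alon et al. [1], and Bousquet and Elisseeff [4]. We replace these by one exponential moment estimate. The reason this suffices is that classification does not require the surrogate risk to converge. It only requires the conditional excess risk to vanish in measure, and this can be detected by a loss truncated at a level independent of the sample size. The supremum of the loss then drops out of the growth condition, and the three cases become one.

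Most ingredients are known. Lemma 1 is the standard approximation step [8, 9], and Lemma 2 is the symmetrization argument of [11]. Definition 2 is a form of calibration for vector-valued scores [10]. Lemma 4 uses Zhang's method of deriving covering numbers from mistake bounds [14]. Our truncation of the loss is related to the clipping of predictors in [3, 5]. What we add is the correction, and the use of fixed-level truncation to unify the three cases. The proofs use only basic measure theory and probability.

Sections 2 and 3 fix the notation and the framework. Section 4 contains the definitions, the counterexample and the plan of the proof. Section 5 states the results, and Sect. 6 concludes. Complete proofs follow in the supplementary material at the end.

## 2 Preliminaries

Let $X$ be a compact metric space and $Y=\{-1,1\}$. Throughout, $k$ is a universal kernel: it is continuous, and its reproducing kernel Hilbert space $H$ is dense in $\mathcal C(X)$. In particular $k(x,x)>0$ for all $x$. With $K=\sup_x\sqrt{k(x,x)}$ we have $\|f\|_\infty\le K\|f\|_H$.

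We use only the following properties of the regularization function $\Omega\ge0$, normalized as usual to vanish at $t=0$:

$$\Omega(c,0)=0,\qquad \lim_{c\to0}\Omega(c,t)=0\quad(t\ge0),\qquad \lim_{t\to\infty}\Omega(c,t)=\infty\quad(c>0).$$

A loss is a continuous function $L:Y\times\mathbb R\to[0,\infty)$ with $A:=L(1,0)+L(-1,0)>0$. Fixed trade-off parameters are absorbed into $L$. For $\alpha\in[0,1]$, put

$$C(\alpha,t)=\alpha L(1,t)+(1-\alpha)L(-1,t),\qquad M(\alpha)=\inf_t C(\alpha,t),$$

and $\Delta(\alpha,t)=C(\alpha,t)-M(\alpha)$. Note that $0\le M\le A$. A real sequence $(t_n)$ is *$\alpha$-minimizing* if $\Delta(\alpha,t_n)\to0$.

**Definition 1** The loss $L$ is *admissible* if, for every $\alpha\ne1/2$, every $\alpha$-minimizing sequence satisfies $(2\alpha-1)t_n>0$ for all large $n$.

This is the requirement of [12] that the minimizers of $C(\alpha,\cdot)$ have the sign of $2\alpha-1$, with minimizers at $\pm\infty$ counted as in [8]. It forces $A>0$, so our assumption on $A$ excludes no admissible loss.

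Let $\delta_c=\sup\{t:\Omega(c,t)\le A\}$. This number is finite and tends to infinity as $c\to0$. Let $L_c$ be the restriction of $L$ to $Y\times[-K\delta_c,K\delta_c]$. Write $\|L_c\|_\infty$ for its supremum and $|L_c|_1$ for its Lipschitz constant in $t$. Let $\omega^{-1}(L_c,\epsilon)$ be the largest $\gamma\in(0,\infty]$ such that $|t-t'|\le\gamma$ implies $|L_c(y,t)-L_c(y,t')|\le\epsilon$ for both $y$.

Finally, $\mathcal H(\delta I,\gamma)$ is the logarithm of the least number of functions needed to approximate every $f$ with $\|f\|_H\le\delta$ to within $\gamma$, uniformly on $X$. The localized version $\mathcal H(\delta I,n,\gamma)$ is the maximum of the same quantity over subsets of at most $n$ points in place of $X$. The approximating functions are arbitrary. Restricting them would only strengthen the growth conditions below.

## 3 A general framework for twin support vector machines

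Let $(x_j,y_j)$, $j\ge1$, be independent samples from a Borel distribution $P$ on $X\times Y$, and let $S$ consist of the first $m$. Put

$$R_{L,P}(f)=\mathbb E\,L(y,f(x)),\qquad R_{L,S}(f)=\frac1m\sum_{j=1}^mL(y_j,f(x_j)).$$

Given losses $L_1,L_2$ and positive sequences $c_1(m),c_2(m)\to0$, the framework of [12] is the pair of problems

$$\min_{f\in H}J_{i,m}(f),\qquad J_{i,m}(f)=R_{L_i,S}(f)+\Omega(c_i(m),\|f\|_H),\qquad i=1,2.\tag{1}$$

When only one problem is discussed, we drop $i$ and write $c=c(m)$.

We call $(f_m)$ an *asymptotic solution* if $J_m(f_m)-\inf J_m\to0$ and $\|f_m\|_H\le\delta_{c}$ for all large $m$. Exact solutions qualify, because $\Omega(c,\|f_m\|_H)\le J_m(f_m)\le J_m(0)\le A$.

A *rule* is a Borel function $d:\mathbb R^2\to\mathbb R$. It predicts the label $\operatorname{sgn}d(f_{1,m}(x),f_{2,m}(x))$, where $\operatorname{sgn}u=1$ for $u>0$ and $-1$ otherwise. TWSVMs use the *twin rule* $d(t_1,t_2)=|t_2|-|t_1|$.

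**Example 1** The losses in the examples of [12] are

$$L_1(1,t)=L_2(-1,t)=\tfrac12t^2,\qquad L_1(-1,t)=\lambda_1(1+t)_+^p,\qquad L_2(1,t)=\lambda_2(1-t)_+^p,$$

with $\lambda_1,\lambda_2>0$. TWSVM and TBSVM have $p=1$, and the improved least squares variant has $p=2$.

## 4 Universal consistency of TWSVMs

### 4.1 Definitions

Let $\eta(x)=P(y=1\mid x)$. The risk of a measurable $f$ is $R_P(f)=P\{\operatorname{sgn}f(x)\ne y\}$, and its infimum $R_P$ is the Bayes risk. Conditioning on $x$ gives

$$R_P(f)-R_P=\int|2\eta-1|\,\mathbf 1\{\operatorname{sgn}f\ne\operatorname{sgn}(2\eta-1)\}\,dP_X.\tag{2}$$

A classifier is *universally consistent* if its risk tends to $R_P$ in probability for every $P$. It is *strongly* so if the convergence is almost sure.

Theorems 4, 5 and 6 of [12] assert universal consistency of the twin rule for admissible losses. They assume, respectively, that both problems satisfy the following for every $\epsilon>0$:

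$$\frac{\|L_c\|_\infty^2}{m}\,\mathcal H\big(\delta_cI,\omega^{-1}(L_c,\epsilon)\big)\to0,\tag{G1}$$

$$\frac{\|L_c\|_\infty^2}{m}\Big(\ln m+\mathcal H\big(\delta_cI,2m,\omega^{-1}(L_c,\epsilon)\big)\Big)\to0,\tag{G2}$$

$$L\text{ is convex},\qquad\Omega(c,t)=ct^2,\qquad mc^2/|L_c|_1^4\to\infty.\tag{G3}$$

In the first two cases, strong consistency is asserted if also

$$\sum_m\exp\big(-\epsilon m/\|L_c\|_\infty^2\big)<\infty\quad\text{for every }\epsilon>0.\tag{3}$$

**Example 2** (*Counterexample*) Let $X$ be a single point and $k=1$, so that $H=\mathbb R$. Take

$$L_i(y,t)=(t-iy)^2,\qquad\Omega(c,t)=ct^2,\qquad c_1(m)=c_2(m)=m^{-1/8}.$$

Both losses are convex and admissible, since $\Delta_i(\alpha,t)=(t-i(2\alpha-1))^2$. Moreover, $\delta_c$ and $|L_c|_1$ are $O(m^{1/16})$, $\|L_c\|_\infty$ is $O(m^{1/8})$, and both entropies are $O(\ln m)$. Hence (G1), (G2), (G3) and (3) all hold.

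Let $y=-1$ with probability one. Then $f_{i,m}=-i/(1+c)$, so $|f_{2,m}|-|f_{1,m}|>0$. The risk is $1$ for every $m$, while the Bayes risk is $0$.

The step that fails is Theorem 3 of [12]. Admissibility controls the signs of $f_1$ and $f_2$, whereas the twin rule compares their sizes. Restricting the statement to the losses of Example 1 would make it vacuous: there $C_1(1,\cdot)$ is minimized at $0$, so $L_1$ is not admissible. We therefore use a hypothesis that involves the rule.

**Definition 2** The pair $(L_1,L_2)$ is *calibrated for $d$* if, whenever $\alpha\ne1/2$ and $(t_{i,n})$ is $\alpha$-minimizing for $L_i$, $i=1,2$, we have

$$\operatorname{sgn}d(t_{1,n},t_{2,n})=\operatorname{sgn}(2\alpha-1)\quad\text{for all large }n.$$

Like admissibility, this concerns only minimization over one real variable. By Definition 1, any two admissible losses are calibrated for $d(t_1,t_2)=t_1+t_2$.

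### 4.2 Assertion

We replace (G1)–(G3) and (3) by the single condition

$$\mathcal H_m(\epsilon):=\mathcal H\big(\delta_cI,2m,\omega^{-1}(L_c,\epsilon)\big)=o(m)\quad\text{for every }\epsilon>0.\tag{E}$$

Consistency follows from (E) in four steps.

- **Step 1:** Functions in $H$ approach the minimal surrogate risk.
- **Step 2:** For a truncated loss, the true risk is asymptotically no larger than the empirical risk.
- **Step 3:** The conditional excess risk of the solutions therefore vanishes in measure.
- **Step 4:** Calibration turns this into convergence to the Bayes risk.

## 5 Theoretical results

The first three steps concern one problem at a time. Write $L^T=\min\{L,T\}$. The truncation is used only in the analysis, and the algorithm is unchanged.

**Lemma 1** *For every $P$, we have $\inf_{h\in H}R_{L,P}(h)=\int M(\eta)\,dP_X$.*

**Lemma 2** *Assume (E). For every $P$ and $T>0$, almost surely,*

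$$\limsup_{m\to\infty}\ \sup_{\|f\|_H\le\delta_{c(m)}}\big(R_{L^T,P}(f)-R_{L^T,S}(f)\big)\le0.$$

**Lemma 3** *Assume (E). For every $P$, almost surely, every asymptotic solution satisfies $\Delta(\eta,f_m)\to0$ in $P_X$-measure.*

Step 4 gives the main theorem.

**Theorem 1** *Let both problems in (1) satisfy (E), and let $d$ be a rule. The following are equivalent.*

*(a) The pair $(L_1,L_2)$ is calibrated for $d$.*

*(b) For every $P$, almost surely, all asymptotic solutions satisfy $R_P(d(f_{1,m},f_{2,m}))\to R_P$.*

*In particular, for exact solutions of (1):*

*(i) The classifier $|f_{2,m}|-|f_{1,m}|$ is strongly universally consistent if the losses are calibrated for the twin rule.*

*(ii) The classifier $f_{1,m}+f_{2,m}$ is strongly universally consistent if both losses are admissible.*

The implication (b)⇒(a) is not needed for consistency. It shows that calibration cannot be weakened for asymptotic solutions.

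For exact solutions there is a partial converse. If $P_X$ is a point mass at $x_0$ and $\eta(x_0)=\alpha\neq1/2$, Lemma 3 shows that $(f_{i,m}(x_0))$ is $\alpha$-minimizing. So exact solutions are inconsistent whenever all pairs of $\alpha$-minimizing sequences eventually give the wrong label. We make no claim about exact solutions in the remaining uncalibrated cases, where the label depends on the minimizing sequences chosen.

### 5.1 Universal consistency based on covering numbers

**Theorem 2** *Each of (G1) and (G2) implies (E). Hence (i) and (ii) hold under either condition.*

This gives the corrected Theorems 4 and 5 of [12], including their strong parts. Condition (3) is not needed.

### 5.2 Universal consistency based on the stability condition

Condition (G3) comes from a stability argument. A counting bound shows that it too is a special case of (E).

**Lemma 4** *For $\delta\ge0$, $\gamma>0$ and $n\ge1$, we have $\mathcal H(\delta I,n,\gamma)\le(K\delta/\gamma)^2\ln(2n+1)$.*

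**Theorem 3** *Let $\Omega(c,t)=ct^2$. If $|L_c|_1^2\ln m/(mc)\to0$, then (E) holds, whether or not $L$ is convex. In particular, (i) and (ii) hold under (G3).*

This gives the corrected Theorem 6 of [12], with almost sure convergence. We now apply it to the usual twin losses.

**Example 3** Take the losses of Example 1 and $\Omega(c,t)=ct^2$. Then $|L_c|_1=O(c^{-1/2})$, so (E) holds if $mc_i(m)^2/\ln m\to\infty$.

At $\alpha=1$, minimizing sequences satisfy $t_{1,n}\to0$ and $\liminf t_{2,n}\ge1$, so the twin rule is correct. The case $\alpha=0$ is symmetric. For $0<\alpha<1$, both conditional risks are strongly convex. Minimizing sequences therefore converge to the minimizers $-u_1$ and $u_2$, where, with $r=\alpha/(1-\alpha)$,

$$u_1=\min\{1,\lambda_1/r\},\qquad u_2=\min\{1,\lambda_2r\}\qquad(p=1),$$

$$u_1=\frac{2\lambda_1}{r+2\lambda_1},\qquad u_2=\frac{2\lambda_2r}{1+2\lambda_2r}\qquad(p=2).$$

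If $u_1=u_2$, minimizing sequences can produce either label. So calibration means that $(r-1)(u_2-u_1)>0$ for all $r\ne1$.

For $p=2$, the difference $u_2-u_1$ has the sign of $\lambda_2r^2-\lambda_1$. The pair is thus calibrated exactly when $\lambda_1=\lambda_2$.

For $p=1$, calibration requires $u_1<1$ for $r>1$ and $u_2<1$ for $r<1$, so $\lambda_1,\lambda_2\le1$. Continuity at $r=1$ then forces $\lambda_1=\lambda_2$. Conversely, if both equal $\lambda\le1$, then $u_1<\lambda\le u_2$ for $r>1$, and symmetrically for $r<1$. The pair is thus calibrated exactly when $\lambda_1=\lambda_2\le1$.

For these parameters the twin classifier is strongly universally consistent. Other parameters can fail even with exact solutions. For instance, $p=1$, $\lambda_1=1$, $\lambda_2=1/8$ and $\alpha=2/3$ give $u_1=1/2>u_2=1/4$. On a point mass the risk then tends to $2/3$, while the Bayes risk is $1/3$.

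## 6 Conclusion

Admissibility of the two losses does not make a twin support vector machine consistent. Calibration of the pair for the twin rule does, under each growth condition of [12]. Truncating the loss at a fixed level reduces those conditions to one sublinear entropy bound, and a single exponential estimate then gives strong universal consistency.

## Supplementary material: proofs of lemmas and theorems

### Proof of Lemma 1

The inequality "$\ge$" holds because $R_{L,P}(h)=\int C(\eta,h)\,dP_X$.

For the converse, enumerate the rationals as $q_1=0,q_2,\dots$. Let $g_n(x)$ be the first of $q_1,\dots,q_n$ at which $C(\eta(x),\cdot)$ is smallest. Then $g_n$ is bounded and measurable, and $A\ge C(\eta,g_n)\downarrow M(\eta)$. Hence $R_{L,P}(g_n)\to\int M(\eta)\,dP_X$.

Fix $n$. Since $\mathcal C(X)$ is dense in $L^1(P_X)$, the function $g_n$ is an almost everywhere limit of continuous functions. By clipping, these can be taken uniformly bounded. By universality, they can then be taken in $H$. Their $L$-risks tend to $R_{L,P}(g_n)$ by bounded convergence. ∎

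### Proof of Lemma 2

Fix $m$ and $\epsilon>0$. Write $z_j=(x_j,y_j)$ and $g_f(x,y)=L^T(y,f(x))\in[0,T]$. Let $Z$ be $m$ times the supremum in the lemma. All suprema below are over $\|f\|_H\le\delta_c$, and they are measurable because $H$ is separable.

Let $(z_j')$ be an independent copy of the sample, and let $(\sigma_j)$ be independent uniform signs. Apply Jensen's inequality to the expectation over $(z_j')$, and then exchange $z_j$ and $z_j'$ whenever $\sigma_j=-1$. For $s>0$, this gives

$$\mathbb E\,e^{sZ}\le\mathbb E\sup_f\exp\Big(s\sum_{j=1}^m\sigma_j\big(g_f(z_j')-g_f(z_j)\big)\Big).$$

Condition on both samples. On their at most $2m$ inputs, every $f$ is within $\omega^{-1}(L_c,\epsilon)$ of one of at most $e^{\mathcal H_m(\epsilon)}$ functions $v$. Clipping each $v$ to $[-K\delta_c,K\delta_c]$ preserves this. Replacing $f$ by its approximant $v$ then changes the sum by at most $2m\epsilon$.

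Now bound the maximum over $v$ by the sum over $v$, and use $\mathbb E\,e^{s\sigma_ja}=\cosh(sa)\le e^{s^2T^2/2}$ for $|a|\le T$. We obtain

$$\mathbb E\,e^{sZ}\le\exp\big(\mathcal H_m(\epsilon)+2sm\epsilon+ms^2T^2/2\big).$$

Markov's inequality with $s=\epsilon/T^2$ yields

$$\Pr\{Z\ge3m\epsilon\}\le\exp\Big(\mathcal H_m(\epsilon)-\frac{m\epsilon^2}{2T^2}\Big).$$

By (E), these probabilities are summable in $m$. Apply the Borel–Cantelli lemma for $\epsilon=1,\frac12,\frac13,\dots$. ∎

### Proof of Lemma 3

By Lemma 1, choose $h_n\in H$ with $R_{L,P}(h_n)\to\int M(\eta)\,dP_X$. Almost surely, the conclusion of Lemma 2 holds for all integers $T\geq1$, and the strong law of large numbers gives $R_{L,S}(h_n)\to R_{L,P}(h_n)$ for all $n$. Fix such a data sequence and an asymptotic solution $(f_m)$. For each $n$, as $m\to\infty$,

$$R_{L^T,S}(f_m)\le J_m(f_m)\le J_m(h_n)+o(1)=R_{L,P}(h_n)+o(1).$$

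Applying Lemma 2 and letting $n\to\infty$, we get

$$\limsup_{m\to\infty}R_{L^T,P}(f_m)\le\int M(\eta)\,dP_X.\tag{4}$$

Take an integer $T\ge A+1$. Define $C^T$ from $L^T$ as $C$ is defined from $L$, and put

$$E_T=\{x:0<\min\{\eta(x),1-\eta(x)\}<(A+1)/T\}.$$

We claim that for all $x$ and $t$, writing $\eta=\eta(x)$,

$$\min\{\Delta(\eta,t),1\}\le C^T(\eta,t)-M(\eta)+(A+1)\mathbf 1_{E_T}(x).\tag{5}$$

On $E_T$, the right side is at least $1$ because $M\le A$. Off $E_T$, each label of positive conditional probability has probability at least $(A+1)/T$. If such a label has $L(y,t)>T$, then $C^T(\eta,t)\ge A+1$, and the right side is again at least $1$. Otherwise $C^T(\eta,t)=C(\eta,t)$, and the right side equals $\Delta(\eta,t)$. This proves (5).

Integrate (5) with $t=f_m(x)$ and use (4):

$$\limsup_{m\to\infty}\int\min\{\Delta(\eta,f_m),1\}\,dP_X\le(A+1)P_X(E_T).$$

As $T\to\infty$, the sets $E_T$ decrease to the empty set. So the left side is $0$. ∎

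### Proof of Theorem 1

*(a)⇒(b).* Fix a data sequence for which Lemma 3 holds for both problems, and fix asymptotic solutions. Every subsequence has a further subsequence along which $\Delta_i(\eta,f_{i,m})\to0$ almost everywhere, for $i=1,2$. Along it, calibration shows that the predicted label eventually equals $\operatorname{sgn}(2\eta(x)-1)$ at almost every $x$ with $\eta(x)\ne1/2$. By bounded convergence, the excess risk (2) tends to $0$ along this subsequence. Hence it tends to $0$ along the whole sequence. Statements (i) and (ii) are special cases.

*(b)⇒(a).* Suppose calibration fails. Passing to a subsequence, we find $\alpha\ne1/2$ and $\alpha$-minimizing sequences $(t_{i,n})$ that give the wrong label for every $n$. Let $P_X$ be a point mass at $x_0$, let $\eta(x_0)=\alpha$, and put $e=k(x_0,\cdot)/k(x_0,x_0)$.

Let $a_m$ be the fraction of positive labels in $S$. Almost surely $a_m\to\alpha$, with $a_m=\alpha$ if $\alpha\in\{0,1\}$. The function $M_i$ is concave, hence continuous on $(0,1)$. Therefore

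$$\inf J_{i,m}\ge M_i(a_m)\to M_i(\alpha).$$

For fixed $n$, we have $J_{i,m}(t_{i,n}e)\to C_i(\alpha,t_{i,n})$, and $\|t_{i,n}e\|_H\le\delta_{c_i(m)}$ for large $m$. So if $n(m)\to\infty$ slowly enough, the functions $f_{i,m}=t_{i,n(m)}e$ are asymptotic solutions. Their excess risk is $|2\alpha-1|$ for every $m$, so (b) fails. ∎

### Proof of Theorem 2

We have $\|L_c\|_\infty\ge A/2>0$, and $\mathcal H(\delta I,2m,\gamma)\le\mathcal H(\delta I,\gamma)$ by restriction. So the expressions in (G1) and (G2) are both at least $A^2\mathcal H_m(\epsilon)/(4m)$. ∎

### Proof of Lemma 4

Fix $X_0\subset X$ with at most $n$ points, and let $\|f\|_H\le\delta$. Start from $g=0$. As long as some $x\in X_0$ has $|f(x)-g(x)|>\gamma$, add $\pm\gamma K^{-2}k(x,\cdot)$ to $g$, with the sign of $f(x)-g(x)$. By the reproducing property, this lowers $\|f-g\|_H^2$ by

$$2\gamma K^{-2}|f(x)-g(x)|-\gamma^2K^{-4}k(x,x)>\gamma^2/K^2.$$

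The procedure therefore stops after at most $q=\lfloor(K\delta/\gamma)^2\rfloor$ steps, with $|f-g|\le\gamma$ on $X_0$. The final $g$ is a sum of $q$ terms, each equal to zero or to one of at most $2n$ fixed functions. There are at most $(2n+1)^q$ such sums. ∎

### Proof of Theorem 3

Here $\delta_c^2=A/c$ and $\omega^{-1}(L_c,\epsilon)\ge\epsilon/|L_c|_1$. By Lemma 4,

$$\mathcal H_m(\epsilon)\le\frac{K^2A}{\epsilon^2}\cdot\frac{|L_c|_1^2}{c}\,\ln(4m+1)=o(m).$$

Under (G3), $|L_c|_1^2/c=o(\sqrt m)$, so the hypothesis of the theorem holds. ∎
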